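# Locality Regularized Graphs: Connectivity and Exact Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse codes are often computed in order to build a graph: each data point is represented by the others and joined to the points it uses. Existing theory gives conditions under which this graph has no edges between clusters. Correct clustering also requires each cluster to be connected. This can fail in the worst case and, to our knowledge, has remained open even for uniformly random data. In this work we consider $n$ independent points on the unit sphere of $\mathbb R^d$, with a density bounded above and below. For locality regularized least squares, basis pursuit and the Lasso, we prove that $K\log n$ nonzero entries per code force connectivity with high probability, where $K$ is a constant. For basis pursuit, which is the exact locality problem on the sphere, this covers all $d+1\le n\le e^{d/K}$. We also prove connectivity for basis pursuit in every fixed dimension as $n\to\infty$, although each point then selects only $d$ neighbors. In both regimes, noiseless sparse subspace clustering recovers the clusters exactly, with high probability, whenever it makes no false connections.

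## 1 Introduction

Many methods for unsupervised learning begin by expressing each data point in terms of the other points. Examples include locally linear embedding [3], sparse manifold clustering [4] and sparse subspace clustering (SSC) [5]. The coefficients become the edge weights of a graph, which is passed to a spectral method. The usefulness of the codes therefore depends on the global structure of this graph.

Given atoms $\mathbf X=[\mathbf x_1,\dots,\mathbf x_n]$ and a target $\mathbf y$, Mueller, Murphy and Tasissa [1], building on [2], study the locality function $\ell_{\mathbf y}(\mathbf w)=\sum_i w_i\|\mathbf x_i-\mathbf y\|^2$ on the probability simplex $\Delta^n$. They consider the programs

$$\min_{\mathbf w\in\Delta^n}\ \ell_{\mathbf y}(\mathbf w)\quad\text{s.t.}\quad \mathbf X\mathbf w=\mathbf y,\tag{E}$$

$$\min_{\mathbf w\in\Delta^n}\ \tfrac12\|\mathbf X\mathbf w-\mathbf y\|^2+\rho\,\ell_{\mathbf y}(\mathbf w),\qquad \rho>0.\tag{R}$$

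They show that for small $\rho$, (R) selects the Delaunay simplex containing $\mathbf y$, and they propose the codes as features for unsupervised and semisupervised learning. For normalized data, (E) has a counterpart on the sphere, which is equivalent to basis pursuit (Section 2.2):

$$\min_{\mathbf c}\ \|\mathbf c\|_1\quad\text{s.t.}\quad\mathbf X\mathbf c=\mathbf y.\tag{B}$$

This is the program used by SSC. Its usual relaxation is the Lasso,

$$\min_{\mathbf c}\ \tfrac12\|\mathbf X\mathbf c-\mathbf y\|^2+\lambda\|\mathbf c\|_1,\qquad\lambda>0.\tag{L}$$

The results of [1] describe one code at a time. We ask whether the codes of all the points in a cluster join that cluster into a single component. In subspace clustering this is called the *graph connectivity problem* [9, 10].

### 1.1 Summary of Contributions

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent samples from a distribution $\mu$ on $\mathbb S^{d-1}$, $d\ge2$. We assume only that the density of $\mu$ with respect to the uniform probability measure $\sigma$ lies in $[1/M,M]$. The *code graph* $G$ has an edge $j\to i$ when $\mathbf x_i$ has a nonzero coefficient in the code of $\mathbf x_j$ over the other points. Each statement about $G$ below fails with probability $O(n^{-10})$.

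(i) For each of (R), (B) and (L), if all codes have at least $K\log n$ nonzero entries, then $G$ is connected (Theorem 1). This gives connectivity for (B) when $d+1\le n\le e^{d/K}$, and for (R) and (L) under explicit conditions on the parameters (Corollary 1).

(ii) For (B) in any fixed dimension, $G$ is connected (Theorem 2).

(iii) In these two regimes, every guarantee of no false connections for noiseless SSC on random samples becomes a guarantee of exact clustering, with no change to the algorithm (Corollary 2).

In (i) and (ii) we prove more than connectivity: some vertex can be reached from every other vertex by a directed path. We do not cover the intermediate regime in which $d\to\infty$ and $n>e^{d/K}$, and we do not treat noisy data.

### 1.2 Paper Organization

Section 2 reviews earlier work and the geometry of the three programs. Section 3 contains the analysis, first in high dimension and then in fixed dimension. Section 4 concludes.

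### 1.3 Notation

Vectors and matrices are written in bold, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. We write $[n]=\{1,\dots,n\}$ and $\mathbf X_I$ for the points indexed by $I$. On the sphere, $\operatorname{dist}$ is geodesic distance and $\mathbb B(\mathbf z,r)$ is an open geodesic ball. Connectivity always refers to the underlying undirected graph.

## 2 Background

### 2.1 Clustering via Sparse Representations

Elhamifar and Vidal [5] showed that SSC makes no connections between independent subspaces. Soltanolkotabi and Candès [6] extended this *subspace detection property* to intersecting subspaces. They treat in particular the semi-random model, in which points are drawn uniformly from the unit sphere of each subspace. Noisy versions appear in [7, 8], and [7] also shows that codes have many nonzero entries in the correct subspace. None of these properties prevents a cluster from splitting.

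Nasihatkon and Hartley [9] proved that a generic cluster is connected in subspaces of dimension two and three, and they gave a disconnected example in dimension four. Later work avoids the difficulty by changing the method. Wang, Wang and Singh [10] merge components in a post-processing step. You, Li, Robinson and Vidal [11] add an $\ell_2$ penalty to make the graph denser. Heckel and Bölcskei [12] replace sparse codes by nearest neighbors, for which they prove connectivity.

Our proofs draw on three earlier ideas. Lemma 2 is a variant of the two-sided compression bounds of Campi and Garatti [13]. Its use in bounding the overlap of two clusters follows the uniqueness argument of Aizenman, Kesten and Newman [14] in percolation. Section 3.3 is inspired by the study of sinks of balanced random environments on $\mathbb Z^d$ [15, 16].

### 2.2 Locality on the Sphere

For unit vectors, $\ell_{\mathbf y}(\mathbf w)=2-2\langle\mathbf X\mathbf w,\mathbf y\rangle$. This identity has two consequences.

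First, the objective of (R) equals $\frac12\|\mathbf X\mathbf w-(1+2\rho)\mathbf y\|^2$ up to a constant. Put $\tau=1/(1+2\rho)$ and call $\mathbf c=\tau\mathbf w$ the code. Then $\mathbf X\mathbf c$ is the projection of $\mathbf y$ onto the convex hull of the points $\tau\mathbf x_i$.

Second, a convex combination of distinct unit vectors leaves the sphere, so the natural form of the constraint in (E) is $\mathbf X\mathbf w\in\mathbb R\mathbf y$. Over the dictionary $[\mathbf X,-\mathbf X]$, minimizing locality then means finding the largest multiple of $\mathbf y$ in the convex hull of the points $\pm\mathbf x_i$. This is (B), with weights $|c_i|/\|\mathbf c\|_1$. The selected signed atoms form the spherical Delaunay simplex containing $\mathbf y$.

**Definition 1.** A nonempty set of vertices of $G$ is *closed* if no edge leaves it. A *sink* is a minimal closed set.

Distinct sinks are disjoint, and every vertex has a directed path to a sink. Thus a graph with exactly one sink is connected, and each vertex of that sink is reachable from every vertex.

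## 3 Analysis of the Code Graph

### 3.1 Conflict Regions

Almost surely the sample is *generic*: any $d$ or fewer points are linearly independent, and no affine hyperplane contains $d+1$ of the points $\pm\mathbf x_i$ with distinct indices. We assume this throughout. A dictionary is required to have at least $d$ atoms for (B) and at least one atom for (R).

**Lemma 1.** *Let the target $\mathbf y$ and the atoms together be generic. The code $\mathbf c$ is unique and has at most $d$ nonzero entries, exactly $d$ for (B). There are a unit vector $\mathbf u$ and numbers $r\ge0$ and $t$ such that*

$$\mathbf y=\mathbf X\mathbf c+r\mathbf u,\qquad \operatorname{sign}(c_i)\langle\mathbf u,\mathbf x_i\rangle=t\quad\text{whenever }c_i\neq0,$$

*and no atom lies in the* conflict region

$$Q=\begin{cases}\{\mathbf x\in\mathbb S^{d-1}:|\langle\mathbf u,\mathbf x\rangle|>t\}&\text{for (B) and (L)},\\ \{\mathbf x\in\mathbb S^{d-1}:\langle\mathbf u,\mathbf x\rangle>t\}&\text{for (R)}.\end{cases}$$

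*For (B), $r=0$ and $t>0$. For (L), $rt=\lambda$. If further atoms are appended, the code is unchanged if and only if none of them lies in $Q$. In that case $Q$ is also unchanged.*

*Proof.* For (B) and (L), a feasible $\mathbf c$ is optimal if and only if there is a vector $\boldsymbol\theta$ with $|\langle\boldsymbol\theta,\mathbf x_i\rangle|\le1$ for all $i$ and $\langle\boldsymbol\theta,\mathbf x_i\rangle=\operatorname{sign}(c_i)$ on the support. For (L) one also requires $\boldsymbol\theta=(\mathbf y-\mathbf X\mathbf c)/\lambda$. Since $\mathbf y\ne0$, we have $\boldsymbol\theta\neq0$. Set $\mathbf u=\boldsymbol\theta/\|\boldsymbol\theta\|$ and $t=1/\|\boldsymbol\theta\|$.

For (R), let $\mathbf u$ be the direction of the nonzero residual $\mathbf y-\mathbf X\mathbf c$, and let $t=\max_i\langle\mathbf u,\mathbf x_i\rangle$. Optimality of the projection says exactly that this maximum is attained throughout the support.

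In each case one pair $(\mathbf u,t)$ certifies all minimizers. By genericity at most $d$ atoms attain equality, and they are linearly independent. Since $\mathbf X\mathbf c$ is unique, so is $\mathbf c$. For (B), the target is not in the span of fewer than $d$ atoms, so the support has size $d$ and determines $\boldsymbol\theta$.

Thus in every case $(\mathbf u,t)$ is determined by the target, the code and its supporting atoms. After atoms are appended, the code remains optimal exactly when this same certificate remains valid. ∎

Write $Q_j,\mathbf u_j,t_j$ for these objects when $\mathbf x_j$ is coded over the other points. For $I\subset[n]$, let $Z(I)$ be the union of the conflict regions obtained by coding each point of $\mathbf X_I$ over the rest of $\mathbf X_I$, provided these codes are defined. The set $Z(I)$ depends only on $\mathbf X_I$. By Lemma 1,

$$I\text{ is closed}\iff \mathbf x_i\notin Z(I)\text{ for all }i\notin I.\tag{1}$$

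When $I$ is closed, its codes over $\mathbf X_I$ and over the full sample agree, and $Z(I)=\bigcup_{j\in I}Q_j$.

The next lemma shows that the measure of such a region is close to the fraction of the sample that defines it.

**Lemma 2.** *Let $\mathbf x_1,\mathbf x_2,\dots$ be i.i.d. with law $\mu$. Suppose that a measurable rule declares some finite point sets admissible and assigns a region to each of them. Call $I\subset[N]$* isolated in $[N]$ *if $\mathbf X_I$ is admissible and its region contains no $\mathbf x_i$ with $i\in[N]\setminus I$. Assume that for every $N$, almost surely at most $N^2$ nonempty sets are isolated in $[N]$.*

*Then for $n\ge2$, with probability at least $1-4n^{-15}$, every set isolated in $[n]$ of size $m\ge200\log n$ has a region whose $\mu$-measure $z$ satisfies*

$$m/2\le nz\le2m,\qquad |nz-m|\le4\sqrt{n\log n}.\tag{2}$$

*Proof.* Fix $m\ge3$. Let $\nu$ be the law of the measure of the region of $\mathbf X_{[m]}$, restricted to the event that $\mathbf X_{[m]}$ is admissible. Counting isolated sets gives

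$$\binom Nm\int(1-z)^{N-m}\,d\nu(z)\le N^2\qquad\text{for all }N\ge m.$$

Letting $N\to\infty$ shows that $\nu(\{0\})=0$.

Put $\beta_N(z)=\binom Nm z^m(1-z)^{N-m}$. For $z\in[m/(N+1),m/N]$, the integer $m$ is a mode of the binomial distribution with parameters $N$ and $z$, so $\beta_N(z)\ge1/(N+1)$. These intervals cover $(0,1]$, and hence

$$\int z^{5-m}\,d\nu\le\sum_{N\ge m}(m/N)^5(N+1)N^2\le4m^4.$$

The expected sum of $z^5/\beta_n(z)$ over the isolated $m$-subsets of $[n]$ is at most this integral. Sum over $m$ and apply Markov's inequality. With probability at least $1-4n^{-15}$, every isolated set of size $m\geq3$ satisfies

$$\beta_n(z)/z^5\ge n^{-20}.$$

Now let $m\ge200\log n$. The function $\beta_n(z)/z^5$ increases on $(0,m/(2n)]$. By Chernoff's bound, its value at $m/(2n)$ is at most $n^5e^{-m/6}<n^{-20}$. Hence $nz\ge m/2$, and consequently $\beta_n(z)\ge n^{-25}$. If $nz>2m$, Chernoff's bound would give $\beta_n(z)\le e^{-m/4}<n^{-25}$. Finally, Hoeffding's bound $\beta_n(z)\le e^{-2(nz-m)^2/n}$ gives the second part of (2). ∎

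We use Lemma 2 in two ways.

* **Single codes.** Condition on a target. A set of atoms is admissible if the code of the target over that set uses all of them, and its region is the conflict region. By Lemma 1, the only isolated set is the support of the full code.
* **Sinks.** A set is admissible if it is the union of one or two sinks of its own code graph, and its region is $Z(I)$. By (1), the isolated sets are the unions of one or two sinks of the full graph. There are at most $N^2$ of these.

### 3.2 Connectivity in High Dimension

Lemma 2 forces the regions of two distinct sinks to be almost disjoint. We show that the geometry of the sphere forces them to overlap.

In this subsection $d\ge K\log n$, where $K$ is a sufficiently large constant. We also take $n$ sufficiently large in terms of $M$, since smaller $n$ can be absorbed into the constants in the failure probabilities. For $a\ge0$, define the cap of *depth* $a$ by

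$$\operatorname{Cap}(\mathbf u,a)=\Big\{\mathbf x\in\mathbb S^{d-1}:\langle\mathbf u,\mathbf x\rangle>\sqrt{2a(\log n)/d}\Big\}.$$

The standard bound $\sigma\{\langle\mathbf u,\mathbf x\rangle>t\}\le e^{-dt^2/2}$ for $t\ge0$ [17, Lemma 2.2] reads

$$\sigma(\operatorname{Cap}(\mathbf u,a))\le n^{-a}.\tag{3}$$

**Lemma 3.** *Fix $0<\varepsilon\le1/100$, and let $K$ and $n$ be large in terms of $\varepsilon$. If $a,a'\in[0,1]$ and the unit vectors $\mathbf u,\mathbf u'$ satisfy $\langle\mathbf u,\mathbf u'\rangle\ge-\varepsilon$, then*

$$\sigma\big(\operatorname{Cap}(\mathbf u,a)\cap\operatorname{Cap}(\mathbf u',a')\big)\ge n^{-a-a'-5\varepsilon}.$$

*In particular, $\sigma(\operatorname{Cap}(\mathbf u,a))\ge n^{-a-5\varepsilon}$.*

*Proof.* Let $t,t'$ be the thresholds of the two caps. In a plane containing $\mathbf u$ and $\mathbf u'$, let $\boldsymbol\xi$ be the point of least norm in the wedge $\{\langle\mathbf u,\cdot\rangle\ge t,\ \langle\mathbf u',\cdot\rangle\ge t'\}$. The optimality conditions give $\boldsymbol\xi=\alpha\mathbf u+\alpha'\mathbf u'$ with $\alpha,\alpha'\ge0$ and $\|\boldsymbol\xi\|^2=\alpha t+\alpha't'$. Also $\|\boldsymbol\xi\|^2\ge(1-\varepsilon)(\alpha^2+\alpha'^2)$. By Cauchy–Schwarz,

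$$\|\boldsymbol\xi\|^2\le(t^2+t'^2)/(1-\varepsilon).$$

The wedge contains a sector with apex $\boldsymbol\xi$, angle $\pi/3$ and radius $d^{-1/2}$. Its area is $\pi/(6d)$. Its points $\boldsymbol\zeta$ satisfy $\|\boldsymbol\zeta\|^2\le\varepsilon$ and

$$\frac d2\|\boldsymbol\zeta\|^2\le\frac{a+a'}{1-\varepsilon}\log n+O(\sqrt{\log n}).$$

The projection of $\sigma$ onto the plane has density $\frac{d-2}{2\pi}(1-\|\boldsymbol\zeta\|^2)^{(d-4)/2}$. On the sector this is at least $\frac{d-2}{2\pi}\exp\big(-\frac{d\|\boldsymbol\zeta\|^2}{2(1-\varepsilon)}\big)$. The sector therefore has measure at least $n^{-(a+a')/(1-\varepsilon)^2-o(1)}$, which proves the first claim. For the second, take $\mathbf u'=\mathbf u$ and $a'=0$. ∎

We next record two standard properties of the sample.

**Lemma 4.** *With probability $1-O(n^{-15})$,*

$$\max_{i\ne j}|\langle\mathbf x_i,\mathbf x_j\rangle|\le\kappa:=6\sqrt{(\log n)/d},\tag{4}$$

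$$\|\mathbf c\|\le8\|\mathbf X\mathbf c\|+34\kappa\|\mathbf c\|_1\quad\text{for all }\mathbf c\in\mathbb R^n.\tag{5}$$

*Proof.* The bound (4) follows from (3), the inequality $\mu\le M\sigma$ and a union bound.

For (5) we use [18, Theorem 1]. For a standard Gaussian matrix $\boldsymbol\Gamma\in\mathbb R^{d\times N}$, with probability at least $1-c'e^{-cd}$, where $c,c'>0$ are universal,

$$\|\boldsymbol\Gamma\mathbf v\|/\sqrt d\ge\tfrac14\|\mathbf v\|-9\sqrt{(\log N)/d}\,\|\mathbf v\|_1\quad\text{for all }\mathbf v.$$

Take $N=n^2$. With probability $1-O(n^{-15})$, this inequality holds and all column norms lie in $[\sqrt d/2,2\sqrt d]$. The normalized columns, which are uniform on the sphere, then satisfy (5). Apply rejection sampling to them, with acceptance probability $M^{-1}d\mu/d\sigma$. Except with exponentially small probability, this yields at least $n$ independent samples from $\mu$. Inequality (5) passes to any subset of the columns. ∎

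Fix $\eta=1/400$. Call an index $j$ *aligned* if $\|\mathbf u_j-\mathbf x_j\|\le\eta/3$. For (B) and (L), the region $Q_j$ is a pair of opposite caps of some depth $a_j$, and we call $j$ *wide* if $a_j<\eta$.

**Lemma 5.** *With probability $1-O(n^{-15})$, every $j$ with $\mu(Q_j)\le3d/n$ is aligned or wide.*

*Proof.* Assume (4) and (5), and let $\mathbf c$ be the code of $\mathbf x_j$.

For (R), let $\bar{\mathbf x}$ be the mean of the other points. Expanding $\|\mathbf X\mathbf c-\mathbf x_j\|^2\le\|\tau\bar{\mathbf x}-\mathbf x_j\|^2$ gives

$$\|\mathbf X\mathbf c\|^2\le\tau^2\Big(\frac1{n-1}+\kappa\Big)+4\tau\kappa.\tag{6}$$

Since $\|\mathbf u_j-\mathbf x_j\|\le2\|\mathbf X\mathbf c\|$, every $j$ is aligned when $K$ and $n$ are large.

For (B) and (L), fix a small $\varepsilon>0$ depending only on $\eta$, and put

$$b=\max\Big(\eta,\ 1-\frac{\log d}{\log n}\Big),\qquad t_*=\sqrt{2(b+\varepsilon)(\log n)/d}.$$

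We first bound the correlations that exceed $t_*$. Given $\mathbf x_j$, the variables

$$V_i=\tfrac d2\langle\mathbf x_i,\mathbf x_j\rangle^2\,\mathbf 1\{|\langle\mathbf x_i,\mathbf x_j\rangle|>t_*\},\qquad i\ne j,$$

are independent. Each is either zero or greater than $(b+\varepsilon)\log n$, and $\mathbb P(V_i>v)\le2Me^{-v}$. Integrating this tail gives

$$\mathbb E\,e^{\varepsilon V_i/2}\le1+4Mn^{-(1-\varepsilon/2)(b+\varepsilon)}\le1+4Mn^{-b-\varepsilon/4}.$$

Since $n^{1-b}\le d$, Markov's inequality shows that with probability at least $1-n^{-20}$,

$$\frac2d\sum_iV_i\le\frac4\varepsilon\Big(4Mn^{-\varepsilon/4}+\frac{20}K\Big)\le\varepsilon^2.\tag{7}$$

Assume (7) for every $j$.

Now suppose that $j$ is not wide and $\mu(Q_j)\le3d/n$. Either $a_j>1$, or Lemma 3 gives $n^{-a_j-5\varepsilon}\le3Md/n$. Together with $a_j\ge\eta$, this yields $a_j\ge b-6\varepsilon$. Hence $t_j/t_*\ge1-7\varepsilon/\eta$.

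By Lemma 1,

$$\langle\mathbf u_j,\mathbf x_j\rangle=r+t_j\|\mathbf c\|_1\le1.$$

In particular $\|\mathbf X\mathbf c\|\le2$ and $\|\mathbf c\|_1\le\sqrt{d/(2\eta\log n)}$. By (5), $\|\mathbf c\|\le C_\eta$ for a constant depending only on $\eta$. Splitting the correlations at $t_*$ and using (7), we obtain

$$1=\langle\mathbf x_j,\mathbf X\mathbf c+r\mathbf u_j\rangle\le r+t_*\|\mathbf c\|_1+C_\eta\varepsilon.$$

It follows that $\langle\mathbf u_j,\mathbf x_j\rangle\ge(1-7\varepsilon/\eta)(1-C_\eta\varepsilon)$. For small $\varepsilon$ this is at least $1-\eta^2/18$, so $j$ is aligned. ∎

We can now prove the first main result.

**Theorem 1.** *For every $M\ge1$ there are constants $K,C$ with the following property. Let $G$ be the code graph of (R), (B) or (L), for any $d,n\ge2$ and any deterministic value of the parameter, with $n\ge d+1$ for (B). Then*

$$\mathbb P\big(\text{every code has at least }K\log n\text{ nonzero entries and }G\text{ has more than one sink}\big)\le Cn^{-10}.$$

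*Proof.* Codes have at most $d$ nonzero entries, so we may assume $d\ge K\log n$, with $K\ge200$. Assume the conclusions of Lemmas 4 and 5, and those of Lemma 2 for the sinks and for each of the $n$ codes. These fail with total probability $O(n^{-14})$.

Suppose that every code has at least $K\log n$ nonzero entries. Then every sink has at least that many vertices, so (2) applies to all codes, sinks and unions of two sinks. In particular,

$$\frac{K\log n}{2n}\le\mu(Q_j)\le\frac{3d}n\quad\text{for all }j,$$

and every index is aligned or wide.

Choose $a_0$ so that a cap of depth $a_0$ has $\sigma$-measure $10M/n$. By (3) and Lemma 3, $1-6\eta\le a_0\le1$. The cap $H_j=\operatorname{Cap}(\mathbf u_j,a_0)$ has $\mu(H_j)\ge10/n$, and the lower bound on $\mu(Q_j)$ shows that $H_j\subset Q_j$.

Take $K$ large enough that $\kappa\le\eta/3$. Distinct aligned indices then satisfy $|\langle\mathbf u_i,\mathbf u_j\rangle|\le\eta$. The sum of $k\le4$ such centers has squared norm at most $k(1+3\eta)$. Applying (3) in the direction of this sum gives

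$$\sigma(H_{j_1}\cap\dots\cap H_{j_k})\le n^{-ka_0/(1+3\eta)}\le n^{-k(1-9\eta)}\tag{8}$$

for distinct aligned indices $j_1,\dots,j_k$.

**Step 1: each sink contains a well-spread family of caps.** For each sink $I$ we construct a family of subsets of $Z(I)$. Its members are caps $H_j$ with $j$ aligned, or regions $Q_j$ with $j$ wide. If $F_I$ denotes the sum of their indicator functions, the family will satisfy

$$\sum_{\text{members}}n^{-\text{depth}}\ge n^{-20\eta},\qquad\int F_I^4\,d\sigma\le15.\tag{9}$$

If $I$ contains a wide index $j$, the single set $Q_j$ suffices.

Otherwise all indices in $I$ are aligned. If $|I|\le n^{1-20\eta}$, then (8) and inclusion–exclusion give

$$\mu(Z(I))\ge10|I|/n-M|I|^2n^{-2+18\eta}\ge9|I|/n,$$

contrary to (2). We can therefore take $m=\lceil n^{1-20\eta}\rceil$ of the caps $H_j$, $j\in I$. The first part of (9) holds because $a_0\le1$. For the second, expand $F_I^4$ and group the terms by the 15 patterns of equalities among four indices. By (8), a pattern with $k$ distinct indices contributes at most $m^kn^{-k(1-9\eta)}\le1$.

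**Step 2: two sinks would have a large overlap.** Suppose that $I$ and $J$ are distinct sinks. Lemma 3, with $\varepsilon=\eta$, applies to every pair consisting of one member from each family. Indeed, two aligned centers have inner product at least $-\eta$. If a member is a pair of opposite caps, we choose the one that makes the inner product nonnegative. By (9),

$$\int F_IF_J\,d\sigma\ge n^{-45\eta}.$$

The integrand vanishes outside $Z(I)\cap Z(J)$. By Hölder's inequality and (9), the integral is at most $\big(15\,\sigma(Z(I)\cap Z(J))\big)^{1/2}$. Therefore

$$\mu(Z(I)\cap Z(J))\ge\frac{n^{-90\eta}}{15M}\ge\frac{n^{-1/4}}{15M}.$$

**Step 3: the overlap is small.** We have $Z(I\cup J)=Z(I)\cup Z(J)$ and $|I\cup J|=|I|+|J|$. Applying (2) to $I$, $J$ and $I\cup J$ gives

$$\mu(Z(I)\cap Z(J))=\mu(Z(I))+\mu(Z(J))-\mu(Z(I\cup J))\le12\sqrt{(\log n)/n}.$$

For large $n$ this contradicts Step 2. ∎

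**Corollary 1.** *There are constants $K,K',C$ depending only on $M$ such that, in each of the following cases, $G$ has exactly one sink with probability at least $1-Cn^{-10}$:*

*(a) program (B), with $d+1\le n\le e^{d/K}$;*

*(b) program (R), with $d\ge K'(1+\rho)^2\log^3n$;*

*(c) program (L), with $d\ge K'\log^2n$ and $\lambda\le\frac12\sqrt{(\log n)/d}$.*

*Proof.* We check that the support size $s$ of each code is at least $K\log n$. In case (a), $s=d$. In the other cases we assume (4) and (5), and take $K'$ and $n$ large.

In case (b), (4) gives $\|\mathbf X\mathbf c\|^2\ge\|\mathbf c\|^2-\kappa\|\mathbf c\|_1^2\ge\tau^2(1/s-\kappa)$. Combining this with (6),

$$\frac1s\le\frac1{n-1}+(6+8\rho)\kappa\le\frac1{K\log n}.$$

In case (c), suppose that the code of $\mathbf x_j$ has $s<K\log n$. Then $\kappa\sqrt s\le1/68$, so (5) gives $\|\mathbf c\|\le16\|\mathbf X\mathbf c\|$. By Lemma 1 and (4),

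$$\|\mathbf X\mathbf c\|^2\le\langle\mathbf X\mathbf c,\mathbf x_j\rangle\le\kappa\sqrt s\,\|\mathbf c\|.$$

Hence $\|\mathbf X\mathbf c\|\le1/3$ and $r\ge2/3$. Since $t_j=\lambda/r$, we get $a_j\le9/32$, and Lemma 3 gives $\mu(Q_j)\ge n^{-1/2}$. The region $Q_j$ is determined by $\mathbf x_j$ and its supporting atoms, and all other points avoid it. A union bound over $j$ and the support bounds the probability of this event by

$$n^{1+K\log n}(1-n^{-1/2})^{n-1-K\log n}=O(n^{-10}).\qquad∎$$

### 3.3 Connectivity in Fixed Dimension

We now consider (B) with $d$ fixed, and constants $c,C$ may depend on $d$ and $M$. The conflict regions shrink as $n$ grows, so the preceding argument no longer applies. Instead we use exact reconstruction to show that closed sets rarely have large holes.

Let $P=\{\pm\mathbf x_i\}$, and identify a closed index set $I$ with the point set $\{\pm\mathbf x_i:i\in I\}$. After absorbing signs, each $\mathbf x\in P$ satisfies

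$$\mathbf x=\sum_{i=1}^dc_i\mathbf p_i,\qquad c_i>0,\qquad\sum_ic_i>1,\tag{10}$$

with *successors* $\mathbf p_i\in P\setminus\{\pm\mathbf x\}$. The last inequality follows by taking the inner product with $\mathbf x$. By Lemma 1, the successors lie on the boundary of an open cap that contains $\mathbf x$ and no other point of $P$.

Put $h=n^{-1/(d-1)}$, $k=60d^2$ and $s_T=T^{1/(2d)}h$. Choose a constant $T_0$ such that $ks_T\le Th/2$ for all $T\ge T_0$. A *scale* is a power of two $T\ge T_0$ with $Th\le\pi/2$.

**Definition 2.** A *$T$-trap at $\mathbf z$* is a list of distinct points $\mathbf y_0,\dots,\mathbf y_k$ such that $Th\le\operatorname{dist}(\mathbf z,\mathbf y_0)\le\min(2Th,\pi/2)$ and, for every $i$,

$$\operatorname{dist}(\mathbf y_i,\mathbf y_0)\le ks_T,\qquad0\le\langle\mathbf z,\mathbf y_0-\mathbf y_i\rangle\le(ks_T)^2.$$

Thus a trap is a group of nearby points in a thin shell around $\mathbf z$. It lies in $\mathbb B(\mathbf z,3Th)\setminus\mathbb B(\mathbf z,Th)$. By a *$T$-ball near $\mathbf z$* we mean a ball of radius $s_T/2$ with center in $\mathbb B(\mathbf z,4Th)$.

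**Lemma 6.** *Let $T$ be a scale, and let $A$ be a closed set with $Th\le\operatorname{dist}(\mathbf z,A)<2Th$. Suppose that every $T$-ball near $\mathbf z$ contains either two points of $P$ or a point of $P\setminus A$. Then $A$ contains a $T$-trap at $\mathbf z$.*

*Proof.* Suppose that some $\mathbf x\in A\cap\mathbb B(\mathbf z,3Th)$ has a successor at distance greater than $s_T$. Its cap then has radius greater than $s_T/2$, and so contains a ball of radius $s_T/2$ centered within $s_T/2$ of $\mathbf x$. This is a $T$-ball near $\mathbf z$ with no point of $P$ except possibly $\mathbf x$, contrary to the hypothesis. Hence every such $\mathbf x$ is within $s_T$ of all its successors.

Let $\mathbf y_0\in A$ be nearest to $\mathbf z$. Since $A=-A$, its distance from $\mathbf z$ is at most $\pi/2$. Put $\mathbf v=\mathbf z-2\mathbf y_0$. If $\mathbf x\in A$ and $\operatorname{dist}(\mathbf x,\mathbf y_0)\le ks_T\le\pi/4$, then $\langle\mathbf v,\mathbf x\rangle<0$. By (10), a weighted average of the numbers $\langle\mathbf v,\mathbf p_i\rangle$ equals $\langle\mathbf v,\mathbf x\rangle/\sum_ic_i$, which exceeds $\langle\mathbf v,\mathbf x\rangle$.

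We can therefore follow successors $\mathbf y_0,\mathbf y_1,\dots,\mathbf y_k$ in $A$ along which $\langle\mathbf v,\cdot\rangle$ strictly increases, with $\operatorname{dist}(\mathbf y_i,\mathbf y_0)\le is_T$. The choice of $\mathbf y_0$ and the inequality $\langle\mathbf v,\mathbf y_i\rangle\ge\langle\mathbf v,\mathbf y_0\rangle$ give

$$0\le\langle\mathbf z,\mathbf y_0-\mathbf y_i\rangle\le2\langle\mathbf y_0,\mathbf y_0-\mathbf y_i\rangle=\|\mathbf y_0-\mathbf y_i\|^2\le(ks_T)^2.\qquad∎$$

To gain independence, we replace the sample by a Poisson process $\Pi$ of intensity $n\mu$, and set $P=\Pi\cup-\Pi$. If $|\Pi|\le d$, we declare that there are no closed sets.

Call $\mathbf z$ *$T$-regular* if every $T$-ball near $\mathbf z$ contains two points of $P$, and $P$ contains no $T$-trap at $\mathbf z$. This depends only on $P\cap\mathbb B(\mathbf z,5Th)$. By Lemma 6,

$$\mathbf z\text{ is }T\text{-regular}\ \Longrightarrow\ \operatorname{dist}(\mathbf z,A)\notin[Th,2Th)\text{ for every closed }A.\tag{11}$$

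**Lemma 7.** *For every $\mathbf z$ and every scale $T$, the probability that $\mathbf z$ is not $T$-regular is at most $CT^{-29d^2}$. For any Poisson process $\Pi'$ of intensity at most $n\mu$, the same bound holds for the probability that $\Pi'\cup-\Pi'$ contains a $T$-trap at $\mathbf z$.*

*Proof.* The expected number of choices of $\mathbf y_0$ is at most $CT^{d-1}$. Given $\mathbf y_0$, consider the region allowed for each other point of the trap. There the polar angle from $\mathbf z$ lies in $[Th,3\pi/4]$, and its cosine varies by at most $(ks_T)^2$. The angle therefore varies by at most $Cs_T^2/(Th)$. Each level set of the angle meets the region in $(d-2)$-dimensional volume at most $Cs_T^{d-2}$. The expected number of points in the region is thus at most

$$Cn\,s_T^d/(Th)=CT^{-1/2}.$$

No two points of a trap are antipodal, so they come from distinct points of the process. The expected number of traps is consequently at most $CT^{d-1-k/2}\le CT^{-29d^2}$.

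For the other condition, take an $(s_T/4)$-net of $\mathbb B(\mathbf z,4Th)$ with at most $CT^d$ points. Every $T$-ball near $\mathbf z$ contains a ball of radius $s_T/4$ about a net point. The number of points of $\Pi$ in such a ball is Poisson with mean at least $cT^{1/4}$. The condition therefore fails with probability at most $CT^de^{-cT^{1/4}}$. ∎

**Theorem 2.** *For every $d\ge2$ and $M\ge1$ there is a constant $C$ such that, for all $n\ge d+1$, the code graph of (B) has exactly one sink with probability at least $1-Cn^{-10}$.*

*Proof.* We may assume that $n$ is large. Since $\mathbb P(|\Pi|=n)\ge1/(3\sqrt n)$, it suffices to show that the Poisson sample has two distinct sinks with probability $O(n^{-20})$.

Let $T_*$ be a power of two with $h^{-1/2}\le T_*<2h^{-1/2}$. Let $T_1$ be a large power of two, depending only on $d$ and $M$.

**Step 1: no closed set has a very large hole.** Take an $h$-net of the sphere with $O(n)$ points. By Lemma 7, all its points are $T$-regular at all scales $T\ge T_*$, except with probability $CnT_*^{-29d^2}=O(n^{-20})$. By (11), we then have

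$$\operatorname{dist}(\mathbf z,A)<2T_*h\quad\text{for every }\mathbf z\text{ and every closed }A.\tag{12}$$

**Step 2: every sink is dense around many sites.** Fix $N\ge c\sqrt n$ points $\mathbf z$, called *sites*, such that all the balls $\pm\mathbb B(\mathbf z,9T_*h)$ are disjoint. Say that $A$ *covers* a site $\mathbf z$ if $A$ meets every $T$-ball near $\mathbf z$, for every scale $T\in[T_1,T_*]$. This is a property of $A$ alone.

For each such $T$, fix an $(s_T/4)$-net of $\mathbb B(\mathbf z,4Th)$ with at most $CT^d$ points. Let $\mathcal G_{\mathbf z}$ be the event that, for each $T$, every point of this net is $T'$-regular for all powers of two $T'$ with $T^{1/(2d)}/8<T'\le T_*$. For large $T_1$, all these $T'$ are scales, and Lemma 7 gives

$$\mathbb P(\mathcal G_{\mathbf z}^c)\le\sum_{T\ge T_1}CT^{d-29d/2}\le\tfrac12.$$

The event $\mathcal G_{\mathbf z}$ depends only on $P\cap\mathbb B(\mathbf z,9T_*h)$, so these events are independent across sites. At least $N/4$ of them hold, except with probability $e^{-N/8}$.

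If $\mathcal G_{\mathbf z}$ and (12) hold, then (11) places each net point at distance less than $s_T/4$ from every closed set. Hence every closed set covers $\mathbf z$. With probability $1-O(n^{-20})$, every sink therefore covers at least $N/4$ sites.

**Step 3: a sink has some site to itself.** Call a site $\mathbf z$ *vacant for $A$* if $P\setminus A$ has no point in $\mathbb B(\mathbf z,T_1h)$ and contains no $T$-trap at $\mathbf z$ for any scale $T\in[T_1,T_*]$.

For a finite set $S$ of sample points, (1) says that $S$ is a sink exactly when it is a sink of its own code graph and $\Pi\setminus S$ avoids $Z(S)$. The multivariate Mecke formula [19, Theorem 4.4] thus gives, for every measurable $\Phi\ge0$,

$$\mathbb E\sum_{S\text{ sink}}\Phi(S,\Pi\setminus S)=\sum_{m>d}\frac{n^m}{m!}\int\mathbf 1\{S\text{ is its own sink}\}\,e^{-n\mu(Z(S))}\,\mathbb E\,\Phi(S,\Pi_S)\,d\mu^m(S).\tag{13}$$

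Here $\Pi_S$ is a Poisson process with intensity $n\mu$ restricted to the complement of $Z(S)$.

Under $\Pi_S$, the two requirements for vacancy concern disjoint regions. By Lemma 7, for large $T_1$ they hold together with probability at least

$$q=\tfrac12\exp(-CT_1^{d-1})>0.$$

Vacancy is also independent across sites. Apply (13) to the indicator that $S\cup-S$ covers at least $N/4$ sites, none of which is vacant. Comparison with $\Phi=1$ bounds the expected number of such sinks by

$$(1-q)^{N/4}\,\mathbb E[\text{number of sinks}]\le n(1-q)^{N/4}=O(n^{-20}).$$

With probability $1-O(n^{-20})$, therefore, (12) holds and every sink covers a site that is vacant for it.

**Step 4: there is no second sink.** On this event, let $A$ be a sink and let $\mathbf z$ be such a site. Suppose that $A'$ is another sink, so that $A'\subset P\setminus A$. Vacancy and (12) give

$$T_1h\le\operatorname{dist}(\mathbf z,A')<2T_*h.$$

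This distance lies in $[Th,2Th)$ for some scale $T\in[T_1,T_*]$. Every $T$-ball near $\mathbf z$ meets $A\subset P\setminus A'$. By Lemma 6, $A'$ contains a $T$-trap at $\mathbf z$, which contradicts vacancy. ∎

**Remark 1.** Exact reconstruction is essential in Theorem 2. For (R) with fixed $\rho$, coding one point by a single atom at distance $\delta$ produces a conflict cap of radius $O_\rho(\delta)$. Two points that are much closer to each other than to the rest therefore form a sink, and such pairs are plentiful when $d$ is fixed and $n$ is large.

### 3.4 Exact Subspace Clustering

Let $S_1,\dots,S_L$ be subspaces of dimensions $d_l\ge2$. From the unit sphere of each $S_l$, draw $n_l\ge d_l+1$ independent points with a density in $[1/M,M]$. The case $M=1$ is the semi-random model of [6]. SSC solves (B) for each point over all the other points. Let $\mathcal D$ be the event that every resulting code uses only points drawn from the same subspace as its target.

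**Corollary 2.** *Fix $d_0$, and suppose that each $l$ satisfies $n_l\le e^{d_l/K}$ or $d_l\le d_0$. Then the connected components of the SSC graph are exactly the $L$ true clusters with probability at least*

$$\mathbb P(\mathcal D)-C\sum_{l=1}^Ln_l^{-10},$$

*where $K$ is as in Corollary 1 and $C$ depends only on $M$ and $d_0$.*

*Proof.* On $\mathcal D$, each code also solves (B) within its own cluster, where the solution is unique by Lemma 1. The SSC graph is then the disjoint union of the $L$ code graphs. Apply Corollary 1(a) or Theorem 2 to each of them. ∎

**Remark 2.** For independent subspaces, $\mathbb P(\mathcal D)=1$ by [5]. For intersecting subspaces of small affinity, lower bounds on $\mathbb P(\mathcal D)$ are given in [6]. When the components are the true clusters, the kernel of the Laplacian of the symmetrized graph is spanned by the cluster indicators. The spectral step of SSC then recovers both the number of clusters and their members.

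## 4 Conclusion

We proved that graphs built from locality regularized and $\ell_1$ codes of random points on the sphere are connected with high probability in two regimes. In high dimension, logarithmically many nonzero entries per code suffice for all three programs. In fixed dimension, exact reconstruction suffices, despite the bounded out-degree. Together with known subspace detection results, this shows that noiseless SSC clusters exactly in these regimes.

We expect the code graph of (B) to have a single sink with probability tending to one uniformly in $d$, but our proofs leave open the case $d\to\infty$ with $n>e^{d/K}$. A lower bound on the spectral gap would also be valuable, since it would allow a small number of false connections and so lead toward guarantees for noisy data.
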